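# Exact Criteria for Prevalent Uniqueness and Finiteness of the Solutions to a Continuous Linear Programming Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider maximizing $\int f\,d\mu$ over the probability distributions on a compact metric space $(X,d)$, subject to any number of constraints $\int g\,d\mu\le C(g)$ with $g$ 1-Lipschitz. We determine the spaces on which, for a prevalent continuous $f$, one finite set carries all solutions of all such problems with a given feasibility margin. They are exactly the countable unions of closed sets that satisfy the Fernique–Talagrand majorizing measure condition for $\sqrt d$. On these spaces, and for a given family of constraints, uniqueness for all strictly feasible $C$ at once is prevalent if and only if it holds for almost every objective on each finite subset. In particular, it is prevalent and generic for any finitely many continuous constraints. This strengthens a theorem of Persico on one constraint on an interval.

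Keywords: Linear Programming, Prevalence, Majorizing Measures

JEL number: C61

## 1 The problem

Let $(X,d)$ be a compact metric space with closed balls $B(x,r)$, and let $\mathcal C(X)$ be its space of continuous functions under the supnorm. Write $\mathcal M(X)$ for the probability distributions on $X$, and $\mu(f)=\int f\,d\mu$. Given $f\in\mathcal C(X)$, a family $G$ of 1-Lipschitz functions, and $C:G\to\mathbf R$, the problem is

$$\max_{\mu\in\mathcal M(X)}\mu(f)\quad\text{s.t.}\quad \mu(g)\le C(g)\ \text{ for all } g\in G. \tag{P}$$

We say that $C$ has *margin* $\delta>0$ if some $\mu_0\in\mathcal M(X)$ satisfies $\mu_0(g)\le C(g)-\delta$ for all $g\in G$. It is *strictly feasible* if it has some margin. The same notions *on* a finite set $Y\subset X$ are obtained by allowing only distributions on $Y$. We study two sets of objectives.

- $\mathcal F$ consists of the $f$ such that, for each $\delta>0$, one finite set carries every solution to P, for every $G$ and every $C$ with margin $\delta$.
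- $\mathcal U_G(X)$ consists of the $f$ for which P has exactly one solution for every strictly feasible $C$.

A set in $\mathcal C(X)$ is *prevalent* [7] if it contains a Borel set $A$ for which there is a compactly supported probability measure $\gamma$, called a *witness*, with $\gamma\{\psi:f+\psi\in A\}=1$ for all $f$. Compact support can always be arranged by restriction. Prevalent sets are dense, and countable intersections of them are prevalent.

For $m\in\mathcal M(X)$ put $H_m(x,r)=-\log m(B(x,r))$. Call a closed set $K\subset X$ *thin* if, for some $m$,

$$\lim_{\eta\to0}\ \sup_{x\in K}\int_0^\eta\sqrt{H_m(x,r)/r}\;dr=0 .$$

This is the Fernique–Talagrand condition for continuity of Gaussian processes [15], written for the metric $\sqrt d$. Call $X$ *σ-thin* if it is a countable union of thin sets.

**Proposition 1**

*(i) The set $\mathcal F$ is prevalent if and only if $X$ is σ-thin. For every $f\notin\mathcal F$, some strictly feasible problem with a single constraint has a solution with infinite support.*

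*(ii) Let $X$ be σ-thin. Then $\mathcal U_G(X)$ is a $G_\delta$ set. It is prevalent if and only if $\mathcal U_G(Y)$ has full Lebesgue measure in $\mathbf R^Y$ for every nonempty finite $Y\subset X$. This condition holds whenever $G$ is a countable compact subset of $\mathcal C(X)$.*

With finitely many constraints the metric can be chosen so that all the hypotheses hold.

**Corollary 2** *Fix any continuous functions $g_1,\dots,g_k$ on any compact metric space $X$. For $f$ in a prevalent dense $G_\delta$ set, the solution to P is unique and is supported by at most $k+1$ points, for every strictly feasible $C\in\mathbf R^k$. For $f$ in a prevalent set and each $\delta>0$, the solutions for all $C$ with margin $\delta$ are carried by one finite set, and their weights are Lipschitz, piecewise affine functions of these $C$.*

**Corollary 3** *Let $X$ be a compact interval with right endpoint $\beta$, let $f$ be continuous and strictly increasing, and let there be one continuous constraint $g$. For $g\circ f^{-1}$ in a prevalent dense $G_\delta$ set, the solution is unique and is supported by at most two points, for every $C\ge\min g$. For $g\circ f^{-1}$ in a prevalent set and each $\eta>0$, one finite set carries the solutions for all $C\in[\min g,\,g(\beta)-\eta]$.*

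Persico's theorem [14] is the dense $G_\delta$ assertion of Corollary 3. For one fixed feasible set, prevalent uniqueness is due to Morris [11]. It was sharpened in [8] and extended to constrained problems in [6, 12]. These results do not cover uncountably many $C$ at once. Bernard and Contreras [2] treat finite-dimensional families of objectives and generically bound the dimension of the solution sets.

The closest precedents for finiteness concern Brownian paths. Their concave majorants have locally finitely many vertices away from the endpoints [5], and they touch their Lipschitz minorants in a discrete set [1]. Abramson and Evans [1] also give a criterion for Lévy processes. Our main contribution is the pair of necessary and sufficient conditions in Proposition 1. Part (i) cannot be expressed by the growth of covering numbers, since every countable compact space is σ-thin.

The proofs borrow Ekeland's principle [4], the threshold argument of the isolation lemma [13], exponential shifts as in [10], and Talagrand's partitioning scheme [16].

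## 2 Characterization of the solutions by peaks

For $L>0$, the *$L$-peaks* of $f$ form the compact set

$$Z_L(f)=\{x: f(y)\le f(x)+L\,d(x,y)\text{ for all }y\in X\}.$$

It grows with $L$, and $Z_L(f+h)\subset Z_{L+L'}(f)$ if $h$ is $L'$-Lipschitz. Moreover,

$$\text{for every $x$ there is $z\in Z_L(f)$ with } f(z)\ge f(x)+L\,d(x,z). \tag{1}$$

Indeed, among the points $z$ satisfying this inequality, one with the largest $f(z)$ is a peak.

For closed $A\subset X$, the set of $f$ with $p$ peaks in $A$ at mutual distances at least $1/q$ is closed. Hence $\{f:Z_L(f)\cap A\text{ is finite}\}$ is Borel.

**Lemma 4** *Let $Y$ be finite, and let $\pi:X\to Y$ be a Borel map with $f(\pi x)\ge f(x)+L\,d(x,\pi x)$. If $C$ has margin $\delta$ on $Y$ and $L>\operatorname{osc}_Yf/\delta$, then P has the same solutions on $X$ as on $Y$.*

Proof: Let $\mu_0\in\mathcal M(Y)$ give the margin. For a feasible $\mu\in\mathcal M(X)$, put $w=\int d(x,\pi x)\,d\mu$ and let $\mu'$ be the image of $\mu$ under $\pi$. Then $\mu'(g)\le C(g)+w$ and $\mu'(f)\ge\mu(f)+Lw$. So $\mu''=(\delta\mu'+w\mu_0)/(\delta+w)$ is feasible, is carried by $Y$, and satisfies

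$$\mu''(f)\ge\mu(f)+(L-\operatorname{osc}_Yf/\delta)\,w .$$

The two problems therefore have the same value, and an optimal $\mu$ has $w=0$. ♢

**Lemma 5** *The following are equivalent: (a) $Z_L(f)$ is finite for every $L$; (b) $f\in\mathcal F$; (c) all solutions of all strictly feasible problems with one constraint have finite support.*

*If they hold, $C$ has margin $\delta$, and $L>2\operatorname{osc}f/\delta$, then $C$ is strictly feasible on $Z_L(f)$, and P has the same solutions there as on $X$.*

Proof: Assume (a), and define a Borel map $\pi:X\to Z_L(f)$ by (1). It moves points by at most $\operatorname{osc}f/L<\delta/2$, so $C$ has margin $\delta/2$ on $Z_L(f)$. Lemma 4 gives the last assertion and (b). Clearly (b) implies (c).

Assume (c). The function $g(x)=\max_y[f(y)/L-d(x,y)]$ is 1-Lipschitz, and $f\le Lg$ with equality exactly on $Z_L(f)$. Take $\mu$ with support $Z_L(f)$. If $g$ is constant, $\mu$ is optimal for any $C>g$. Otherwise $\mu$ is optimal for $C=\mu(g)$, and $C>\min g$ because the maximizers of $f$ lie in $Z_L(f)$ and maximize $g$. In both cases (c) shows that $Z_L(f)$ is finite. ♢

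**Lemma 6** *Let $K\subset X$ be nonempty and closed, $f\in\mathcal C(K)$, $L\ge0$, and let $\mathcal K\subset\mathcal C(X)$ be compact. Then $f$ has an extension $f_0\in\mathcal C(X)$ such that*

$$(f_0+\psi)(x)\le(f_0+\psi)(x')-L\,d(x,x')$$

*whenever $\psi\in\mathcal K$ and $x'$ is a point of $K$ nearest to $x$.*

Proof: Take any continuous extension $\tilde f$ and a continuous common modulus of continuity $\Omega$ for $\tilde f+\mathcal K$. Put $f_0=\tilde f-\Omega(d(\cdot,K))-L\,d(\cdot,K)$. ♢

## 3 Characterization of the set $\mathcal F$: sufficiency

From now on $r_j=100^{-j}$ for $j\ge1$. Since $H_m(x,r)$ is monotone in $r$, a closed set $K$ is thin exactly when, for some $m$, the tails of $\sum_j\sqrt{r_jH_m(x,r_j)}$ tend to zero uniformly on $K$.

**Lemma 7** *If $X$ is σ-thin, then $\mathcal F$ is prevalent.*

Proof: Fix a nonempty thin set $K$, its measure $m$, and $L$. We show that, for prevalent $f$, every $L$-peak in $K$ is isolated in $Z_L(f)$. This property is Borel, because it says that some closed neighborhood of $K$ contains only finitely many peaks. Intersecting over countably many $K$ and integer $L$ then makes each compact set $Z_L(f)$ discrete, hence finite.

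*Step 1: cells.* For each $j$, partition $K$ into finitely many *cells of level $j$* as follows. In the compact part of $K$ not yet used, choose $z$ maximizing the upper semicontinuous function $m(B(\cdot,r_j))$. The unused points at distance less than $3r_j$ from $z$ form the next cell $Q$. Put

$$h_Q=j+H_m(z,r_j),\qquad \sigma_Q=\sqrt{r_j/h_Q},\qquad N_Q=\{x\in X:d(x,Q)<r_j/4\}.$$

Then $\operatorname{diam}N_Q\le7r_j$. The balls $B(z,r_j)$ are disjoint, so $\sum_Qe^{-h_Q}\le e^{-j}$ at level $j$.

If $d(x,Q)<r_j/2$, then $B(x,r_{j+1})\subset B(t,r_j)$ for some $t\in Q$. By the choice of $z$,

$$\sqrt{r_jh_Q}\le s_j(x):=\sqrt{r_j\,(j+H_m(x,r_{j+1}))}\qquad\text{if }d(x,Q)<r_j/2. \tag{2}$$

The series $\sum_js_j$ converges uniformly on $K$.

*Step 2: the witness.* Give all cells of all levels independent exponential variables $E_Q$ of mean 1. Let $\theta_Q:X\to[0,1]$ be continuous, positive exactly on $N_Q$, and equal to 1 where $d(x,Q)\le r_j/8$. Define

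$$\varphi_Q=\sigma_Q(E_Q+\log\theta_Q),\qquad \psi_j=\max\Big\{0,\max_{Q\text{ of level }j}\varphi_Q\Big\},\qquad\psi=\sum_j\psi_j .$$

Each $\psi_j$ is continuous. By Borel–Cantelli, almost surely $E_Q\le h_Q$ at all large levels. If $x\in N_Q$ and $x'\in K$ is nearest to $x$, then $d(x',Q)<r_j/2$. So (2) gives $0\le\psi_j(x)\le s_j(x')$ at those levels, and $\psi$ converges uniformly on $X$.

Fix $f$ and put $u=f+\psi$. Below, a peak is an $L$-peak of $u$. A cell $Q$ of level $j$ *labels* $x$ if $\psi_j(x)=\varphi_Q(x)$, which forces $x\in N_Q$. Every point within $r_j/8$ of $K$ has a label of level $j$. Write $\psi_j^Q$ for the maximum defining $\psi_j$ with $Q$ omitted.

Call $Q$ *active* if it labels a peak. For $j\ge2$, call it *crowded* if it is active and some peak $y$ with $d(y,Q)\le8r_{j-1}$ has $\psi_j(y)=\psi_j^Q(y)$.

*Step 3: active cells are rarely crowded.* We claim that

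$$\mathbb P(Q\text{ crowded})\le\varepsilon_Q\,\mathbb P(Q\text{ active}),\qquad\varepsilon_Q=2000L\sqrt{r_jh_Q}. \tag{3}$$

Condition on all variables except $E_Q$. Then $u=\max\{F+\sigma_QE_Q,R\}$, with the fixed functions

$$F=f+\sum_{i\ne j}\psi_i+\sigma_Q\log\theta_Q,\qquad R=f+\sum_{i\ne j}\psi_i+\psi_j^Q .$$

Let $\Gamma$ be the set of $x\in N_Q$ with $F(y)\le F(x)+L\,d(x,y)$ for all $y$. A point $x$ is a peak labeled by $Q$ exactly when $x\in\Gamma$ and

$$\sigma_QE_Q\ge\tau(x):=\max_y[R(y)-L\,d(x,y)]-F(x).$$

We may assume $\Gamma\neq\emptyset$. The function $\tau$ is $2L$-Lipschitz on $\Gamma$; let $\tau_0$ be its infimum there. Up to a null event, $Q$ is active exactly when $\sigma_QE_Q\ge\tau_0$.

Suppose $Q$ is crowded, $x$ is a peak that it labels, and $y$ is as in the definition. Then $d(x,y)\le9r_{j-1}$ and $u(x)\le R(y)+L\,d(x,y)$. Hence

$$\sigma_QE_Q\le\tau(x)+18Lr_{j-1}\le\tau_0+2000Lr_j .$$

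An exponential variable satisfies $\mathbb P(t\le E\le t+\varepsilon)\le\varepsilon\,\mathbb P(E\ge t)$ for all real $t$. This proves (3).

*Step 4: a weighted count.* By (2), there is $J$ with $\varepsilon_Q\le1/2$ at all levels $j\ge J$. Put $p_Q=1$ at level $J$. At level $j>J$, put

$$p'_Q=\min\{p_{Q'}:Q'\text{ of level }j-1,\ N_{Q'}\cap N_Q\ne\emptyset\},\qquad p_Q=e^{-3\varepsilon_Q}p'_Q .$$

Let $a_j$ and $c_j$ be the expected sums of $p_Q$ over the active cells and over the crowded cells of level $j$.

To each active, uncrowded $Q$ of level $j$, assign a peak that it labels, and then a label $Q'$ of level $j-1$ of that peak. The cell $Q'$ is active and $p_{Q'}\ge p'_Q$. The assignment is injective: two cells with the same $Q'$ would label peaks within $7r_{j-1}$ of each other, and both would be crowded.

Since $1+\varepsilon\le e^{3\varepsilon}(1-\varepsilon)$ on $[0,1/2]$, inequality (3) gives

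$$\mathbb P(Q\text{ active})+\mathbb P(Q\text{ crowded})\le e^{3\varepsilon_Q}\,\mathbb P(Q\text{ active and uncrowded}).$$

Multiplying by $p_Q$ and summing yields $a_j+c_j\le a_{j-1}$. Thus $\sum_{j>J}c_j<\infty$, and almost surely the weights of all crowded cells have a finite sum.

*Step 5: isolation.* Let $x\in K$ be a peak, with a label $Q_j$ of level $j>J$. By construction $p_{Q_j}=\exp(-3\sum_{J<i\le j}\varepsilon_{Q_i})$ for some chain $Q_J,\dots,Q_j$ in which consecutive sets $N_{Q_i}$ meet. Along this chain,

$$d(x,Q_i)\le r_i/4+7\sum_{l>i}r_l<r_i/2 .$$

By (2), $p_{Q_j}\ge\exp(-6000L\sum_is_i(x))$, a positive bound independent of $j$. So, by Step 4, the labels of $x$ are uncrowded from some level $j_0$ on.

If $j\ge j_0$ and $y$ is a peak with $d(x,y)\le7r_{j-1}$, the label of $x$ at level $j$ must also label $y$. Hence $d(x,y)\le7r_j$, and induction gives $y=x$. Thus $x$ is isolated. ♢

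## 4 Characterization of the set $\mathcal F$: necessity

A set that is not thin contains small trees of substantial weight. We show that no perturbation of small oscillation can reliably single out one leaf of such a tree.

A *tree of order $j$* is a finite object defined recursively. It is either a single point, called a leaf, or a root joined to finitely many trees of order $j+2$ whose leaf sets are pairwise at least $r_{j+2}$ apart. If a non-root node $w$ heads a subtree of order $i$, put $\rho_w=r_i$, and let $b_w$ be the number of children of its parent. A leaf below $w$ and a leaf not below $w$ are at least $\rho_w$ apart. The *weight* of the tree is the minimum, over all paths from the root to a leaf, of $\sum_w\sqrt{\rho_w\log b_w}$.

**Lemma 8** *If a closed set $A$ is not thin, there is $c>0$ such that, for arbitrarily large $j$, $A$ contains a tree of order $j$, diameter at most $6r_j$ and weight at least $c$. The tree can be chosen so that $b_w=1$ or $b_w\ge1/\rho_w$ for every $w$.*

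Proof: The last requirement is met by keeping only one child wherever $b_w<1/\rho_w$. This costs at most $\sum_{i>j}\sqrt{r_i\log(1/r_i)}$ in weight, which tends to zero.

Let $V_j(t)$ be the supremum of the weights of trees of order $j$ in $A\cap B(t,3r_j)$. If the first assertion fails, then $v_j=\sup_{t\in A}V_j(t)$ tends to zero. We deduce that $A$ is thin. Fix $J$ with $v_j\le1$ for $j\ge J$.

We build nested finite partitions $\mathcal A_j$ of $A$, for $j\ge J$, into sets of diameter at most $2r_j$, starting from any such $\mathcal A_J$. To split a member of $\mathcal A_j$, choose points $y_1,y_2,\dots$ successively. The point $y_i$ lies in the unused part and comes within $r_j$ of the supremum of $V_{j+2}$ there. The unused points of $B(y_i,r_{j+1})$ form the $i$-th piece.

Suppose $t$ falls in piece number $i=i_j(t)$. For every $l\le i$, the set $A\cap B(y_l,3r_{j+2})$ contains a tree of order $j+2$ and weight at least $V_{j+2}(t)-2r_j$. These trees lie in $B(t,3r_j)$ and are at least $r_{j+1}-6r_{j+2}\ge r_{j+2}$ apart. Joining them gives

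$$V_j(t)\ge\sqrt{r_{j+2}\log i_j(t)}+V_{j+2}(t)-2r_j .$$

With $e_j(t)=\sqrt{r_j\log i_j(t)}$, summation yields

$$\sum_{j\ge n}e_j(t)\le100\,(v_n+v_{n+1}+3r_n)\qquad(n\ge J). \tag{4}$$

For $n>J$, place the mass $|\mathcal A_J|^{-1}\prod_{J\le j<n}(4i_j^2)^{-1}$ at one point of each member of $\mathcal A_n$. Since $\sum_i(4i^2)^{-1}<1/2$, the total mass is at most 1. Complete it to a probability measure $m$. For $n\ge J$, the member of $\mathcal A_{n+1}$ containing $t$ lies in $B(t,r_n)$, so

$$\sqrt{r_nH_m(t,r_n)}\le\sqrt{r_n(\log|\mathcal A_J|+n\log4)}+\sqrt2\sum_{j=J}^n10^{\,j-n}e_j(t).$$

The sum over $n\ge N$ is at most $o(1)+2\sum_j10^{-(N-j)_+}e_j(t)$. Splitting at $j=N/2$ and using (4), we see that this tends to zero uniformly in $t$. So $A$ is thin. ♢

Call a function $U$ *sharp* on a finite set $S$ if some $x\in S$ satisfies $U(y)\le U(x)-d(x,y)$ for all $y\in S$.

**Lemma 9** *Take a tree as in Lemma 8, and let $\sqrt{r_j}\le a\le1$. There are a random set $S$ of leaves and a random function $\xi$ from the leaves to $[0,a]$ such that $\mathbb P(S=\emptyset)\le a$ and*

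$$\mathbb P(u+\xi\text{ is sharp on }S)\le9\sqrt a/c$$

*for every function $u$ on the leaves with oscillation at most $a$.*

Proof: Choose $s$ uniformly in $[0,1/2]$. Given $s$, retain each non-root node $w$ independently with probability $b_w^{-s}$. Let $S$ consist of the leaves whose whole path is retained. Independently, choose independent $\xi_w$ uniform on $[0,\sqrt{\rho_w}]$, and let $\xi(x)$ be their sum along the path to $x$. Along any path $\sum\sqrt{\rho_w}\le a$, so $\xi\le a$.

An only child is always retained. A family of $b_w\ge1/\rho_w$ children is lost entirely with probability at most $e^{-\sqrt{b_w}}\le\sqrt{\rho_w}$. Following the first retained child at each step shows that $\mathbb P(S=\emptyset)\le a$.

Add a constant to $u$ so that $a\le u\le2a$, and put $U=u+\xi$. Let $S_w$ be the part of $S$ below $w$. With $\max\emptyset=-\infty$, define

$$M=\max\{0,\max_SU\},\qquad D_w=\max_{S_w}U-\max\{0,\max_{S\setminus S_w}U\}.$$

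The nodes with $D_w>0$ lie on a single path.

*Large gaps.* Deleting $w$ lowers $M$ by $(D_w)_+$. The expectation of $M$ given $s$ is affine in each retention probability, so differentiation (Russo's formula) gives

$$-\frac d{ds}\mathbb E[M\mid s]=\sum_w\log b_w\ \mathbb E[(D_w)_+\mid s].$$

Since $0\le M\le3a$, averaging over $s$ yields

$$\sum_w\log b_w\ \mathbb E(D_w)_+\le6a. \tag{5}$$

*Small gaps.* Let $A_w$ be the event that $U$ is sharp on $S_w$. It does not depend on $\xi_w$. We claim that the events $T_w=A_w\cap\{\rho_w/2\le D_w<\rho_w\}$ are disjoint. If two of them occurred, one node $w'$ would lie strictly below the other node $w$, and the sharp maximizer on $S_w$ would belong to $S_{w'}$. Then $D_{w'}\ge\min\{\rho_{w'},D_w\}=\rho_{w'}$, contradicting $T_{w'}$.

For every $\sigma>0$,

$$\frac{\rho_w}\sigma\,\mathbb P(A_w,\ \rho_w\le D_w\le\sigma)\le2\,\mathbb P(T_w)+\sqrt{\rho_w}\ \mathbb P(D_w>0). \tag{6}$$

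To see this, condition on everything except $\xi_w$, and assume that $A_w$ holds. Then $D_w$ is uniform on an interval of length $\sqrt{\rho_w}$, so the left side is at most $\sqrt{\rho_w}$. If the interval ends below $\rho_w$, the left side is zero. If it starts above $\rho_w/2$, the second term on the right equals $\sqrt{\rho_w}$. Otherwise it contains $[\rho_w/2,\rho_w]$, and the first term equals $\sqrt{\rho_w}$. This proves (6). Its right sides sum over $w$ to at most $2+a\le3$.

*Combining the two.* For $b_w\ge2$ put $\sigma_w=\sqrt{a\rho_w/\log b_w}$, so that

$$\sqrt{\rho_w\log b_w}=\sqrt a\,\frac{\rho_w}{\sigma_w}=\frac{\sigma_w\log b_w}{\sqrt a}.$$

If $U$ is sharp on $S$, then $A_w$ holds and $D_w\ge\rho_w$ along the whole path to the maximizer. On that event,

$$c\le\sum_{w:\,b_w\ge2}\Big[\sqrt a\,\frac{\rho_w}{\sigma_w}\mathbf 1\{A_w,\ \rho_w\le D_w\le\sigma_w\}+\frac{(D_w)_+\log b_w}{\sqrt a}\Big].$$

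By (5) and (6), the right side has expectation at most $9\sqrt a$. ♢

**Lemma 10** *If $\mathcal F$ is prevalent, then $X$ is σ-thin.*

Proof: Suppose that $X$ is not σ-thin and that $\mathcal F$ has a witness $\gamma$ with compact support $\mathcal K$. Remove from $X$ every open set that can be covered by countably many thin sets. By the Lindelöf property, the remaining compact set $K$ is nonempty, and no set $K\cap B(x,r)$ with $x\in K$ and $r>0$ is thin.

*Restriction to $K$.* Extend $f\in\mathcal C(K)$ to $f_0$ by Lemma 6, with $L=0$. For $x\in K$, $y\in X$ and $y'\in K$ nearest to $y$, we have $d(x,y')\le2d(x,y)$. So, for $\psi\in\mathcal K$, each 1-peak of $f+\psi|_K$ in the space $K$ is a 2-peak of $f_0+\psi$ in $X$. Hence $f+\psi|_K$ has finitely many 1-peaks for $\gamma$-almost every $\psi$. From here on we work in $K$.

*A uniform radius.* Let $F_n$ be the set of $u\in\mathcal C(K)$ having a maximizer $x$ with

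$$u(y)\le u(x)-d(x,y)\quad\text{whenever }d(x,y)<1/n. \tag{7}$$

These sets are closed and increase with $n$. If $Z_1(u)$ is finite, then $u$ lies in some $F_n$. Indeed, for $y$ near a maximizer $x$, the peak $z$ supplied by (1) satisfies $d(y,z)\le u(x)-u(y)$. It is therefore near $x$, and so equals $x$.

The sets $\{f:\gamma(f+\psi\in F_n)\ge1/2\}$ thus cover $\mathcal C(K)$, and they are closed by Fatou's lemma. By Baire's theorem, one of them contains a closed ball. Fix this $n$, and let the ball have center $f_1$ and radius $2\eta$.

*A bad objective in the ball.* Choose a continuous increasing $\Omega$ with $\Omega(0)=0$ such that $|u(x)-u(y)|<\Omega(d(x,y))$ for all $x\ne y$ and $u\in f_1+\mathcal K$. Choose $r>0$ with $\Omega(3r)\le\eta$. Let $x_1,\dots,x_p$ be a maximal subset of $K$ with mutual distances greater than $2r$.

Lemma 8 applies to the disjoint sets $K\cap B(x_i,r)$ with a common $c$. Fix $0<a\le\min\{\eta,1\}$ with $p(a+9\sqrt a/c)<1/2$. In each of these sets take a tree whose order $j$ satisfies $\sqrt{r_j}\le a$, $\Omega(6r_j)\le a$ and $6r_j<1/n$.

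By Lemma 9 and Fubini's theorem, there are nonempty sets of leaves $S_1,\dots,S_p$ and a function $\xi:S=\bigcup S_i\to[0,a]$ such that

$$\gamma\{\psi:\ f_1+\psi+\xi\text{ is sharp on no }S_i\}>1/2. \tag{8}$$

Define

$$\phi(x)=\max\Big\{0,\ \max_{z\in S}\,[\eta+\xi(z)-\Omega(d(x,z))]\Big\},$$

so that $0\le\phi\le2\eta$. Let $u\in f_1+\mathcal K$. On $S$ we have $u+\phi\ge\eta+u+\xi$.

Every $x\in K$ is within $3r$ of $S$, so $u(x)<\eta+\max_S(u+\xi)$. The same strict bound holds for $u(x)+\eta+\xi(z)-\Omega(d(x,z))$ when $z\ne x$. Therefore every maximizer $x$ of $u+\phi$ lies in some $S_i$ and has $\phi(x)=\eta+\xi(x)$.

If $u+\phi\in F_n$, then (7) makes $u+\xi$ sharp on such an $S_i$. By (8), $\gamma(f_1+\phi+\psi\in F_n)<1/2$. This contradicts the choice of the ball. ♢

## 5 Characterization of the set $\mathcal U_G(X)$

Suppose that $\mu$ and $\nu$ solve P and that $\mu_0$ gives margin $\delta$. They remain solutions, and the margin is kept, when $C$ is lowered to

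$$C'(g)=\max\{\mu(g),\nu(g),\mu_0(g)+\delta\}. \tag{9}$$

We use the Kantorovich metric $W(\mu,\nu)=\sup\{\mu(g)-\nu(g):g\text{ 1-Lipschitz}\}$, under which $\mathcal M(X)$ is compact.

**Lemma 11** *The set $\mathcal U_G(X)$ is a $G_\delta$ set.*

Proof: Its complement is the union of the sets $\mathcal B_n$ of those $f$ for which some $C$ with margin $1/n$ has two solutions at distance at least $1/n$. We show that $\mathcal B_n$ is closed.

Let $f_i\in\mathcal B_n$ tend to $f$, with right-hand sides $C_i$ of the form (9). Along a subsequence, the three measures defining $C_i$ converge to $\mu,\nu,\mu_0$. Then $C_i$ converges uniformly on $G$ to the corresponding $C'$. If $\mu'$ is feasible for $C'$ and $0<\varepsilon<1$, then $(1-\varepsilon)\mu'+\varepsilon\mu_0$ is feasible for $C_i$ for large $i$. Letting $i\to\infty$ and then $\varepsilon\to0$ shows that $\mu$ and $\nu$ are optimal for $f$ and $C'$. So $f\in\mathcal B_n$. ♢

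**Lemma 12** *Let $X$ be σ-thin. Then $\mathcal U_G(X)$ is prevalent if and only if $\mathcal U_G(Y)$ has full measure for every nonempty finite $Y\subset X$.*

Proof: Assume that each $\mathcal U_G(Y)$ has full measure. Take 1-Lipschitz functions $h_n$, bounded by 1, that span a dense subspace of $\mathcal C(X)$. Put $\chi=\sum2^{-n}t_nh_n$, with $t_n$ independent and uniform on $[0,1]$. Then $\chi$ is Lipschitz, and $\chi|_Y$ has a density for each finite $Y$.

Fix $u\in\mathcal F$. We have $u+\chi\in\mathcal F$, and all its peaks lie in the countable set $Z=\bigcup_LZ_L(u)$, which does not depend on $\chi$. Almost surely $(u+\chi)|_Y\in\mathcal U_G(Y)$ for all nonempty finite $Y\subset Z$. Lemma 5 then gives $u+\chi\in\mathcal U_G(X)$. Adding an independent $\chi$ to a witness for $\mathcal F$ therefore gives a witness for $\mathcal U_G(X)$.

Conversely, suppose that some $\mathcal U_G(Y)$ does not have full measure. By the proof of Lemma 11, there are $\delta>0$ and a compact set $\mathcal B\subset\mathbf R^Y$ of positive measure, each of whose members has two solutions on $Y$ for some $C$ with margin $\delta$ on $Y$.

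Let $\gamma$ be any compactly supported probability measure on $\mathcal C(X)$. By Fubini's theorem, $\gamma(t+\psi|_Y\in\mathcal B)>0$ for some $t\in\mathbf R^Y$. Extend $t$ to $f_0$ by Lemma 6, with $\mathcal K$ the support of $\gamma$ and $L>\max_{v\in\mathcal B}\operatorname{osc}v/\delta$. Lemma 4, applied to a nearest-point map, shows that $f_0+\psi\notin\mathcal U_G(X)$ whenever $\psi\in\mathcal K$ and $t+\psi|_Y\in\mathcal B$. So $\gamma$ is not a witness. ♢

**Lemma 13** *If $G$ is countable and compact, then $\mathcal U_G(Y)$ has full measure for every nonempty finite $Y$.*

Proof: Let $\mu\ne\nu$ solve a strictly feasible problem on $Y$. By (9) we may take $C$ continuous on $G$. The Lagrange multiplier theorem under Slater's condition [9, §8.3] gives a finite positive measure $\lambda$ on $G$ with two properties. Every solution is carried by the maximizers of $f-\int g\,d\lambda(g)$ on $Y$, and every solution satisfies $\lambda$-almost every constraint with equality.

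Let $Y'$ be the support of $\mu+\nu$. On $Y'$, the function $f$ thus lies in the span of the constants and of those $g\in G$ with $\mu(g)=\nu(g)$. This span is a proper subspace of $\mathbf R^{Y'}$, because $\mu-\nu$ annihilates it. It is spanned by the constants and finitely many members of $G$, so only countably many such subspaces occur. ♢

Some condition on $G$ is needed. If $G$ contains all 1-Lipschitz functions and $|Y|=3$, every nonconstant $f\in\mathbf R^Y$ is a positive multiple of some $g|_Y$. Bounding that $g$ strictly between its extreme values on $Y$ produces a segment of solutions.

## 6 Conclusion

Lemmas 5, 7 and 10 prove part (i) of Proposition 1, and Lemmas 11, 12 and 13 prove part (ii).

For the corollaries, let $N(r)$ be the least number of balls of radius $r$ that cover $X$. Mixing the uniform distributions on the centers of optimal $r_j$-covers, with weights $2^{-j}$, shows that $X$ is thin if

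$$\int_0^1\sqrt{\log N(r)/r}\;dr<\infty. \tag{10}$$

Proof of Corollary 2: Choose continuous $h_n:X\to[0,1]$ that separate points, and use the metric

$$d(x,y)=\max\Big\{\max_i|g_i(x)-g_i(y)|,\ \sup_n2^{-n}|h_n(x)-h_n(y)|\Big\}.$$

It induces the original topology, makes each $g_i$ 1-Lipschitz, and has $\log N(r)=O(\log^2(1/r))$. So $X$ is thin and Proposition 1 applies.

If a solution had $k+2$ points in its support, we could split $X$ into $k+2$ Borel sets of positive mass. Some nonzero change in their weights preserves total mass and all $k$ integrals. Small multiples of it, of either sign, would give further solutions. So a unique solution has at most $k+1$ support points.

For $f\in\mathcal F\cap\mathcal U_G(X)$ and $C$ with margin $\delta$, the solution is the unique optimal vertex of a finite linear program with a fixed matrix. It therefore equals one of finitely many affine functions of $C$. It is continuous in $C$ by uniqueness and the limiting argument of Lemma 11. A continuous selection from finitely many affine maps on a convex set is Lipschitz. ♢

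Proof of Corollary 3: Change variables so that $f(x)=x$. If $C\ge g(\beta)$, the point mass at $\beta$ is the only solution. If $C\le g(\beta)-\eta$, the optimal mean $v$ is at most its value at $C=g(\beta)-\eta$, which is less than $\beta$.

In the latter case every solution also minimizes $\mu(g)$ among the distributions with mean at least $v$. Otherwise, mixing a cheaper such distribution with a little mass at $\beta$ would improve on it. This second problem has objective $-g$, constraint function $-x$, and margin $\beta-v$. Corollary 2 gives both assertions. ♢

The criterion is explicit for every concave modulus of continuity. Let $X=[0,1]$ and $d(x,y)=\omega(|x-y|)$, with $\omega$ continuous, concave, strictly increasing and $\omega(0)=0$. Then

$$\mathcal F\text{ is prevalent}\iff\int_{0+}\sqrt{\frac{\log(1/\omega^{-1}(r))}{r}}\;dr<\infty .$$

Sufficiency follows from (10). Conversely, if $X$ is σ-thin, then some nondegenerate interval $I$ is thin by Baire's theorem. For each $r$, Markov's inequality gives $m(B(x,r))\le4\omega^{-1}(r)/|I|$ on at least half of $I$. Averaging the thinness integral over $I$ gives the stated condition. For $\omega(t)=|\log t|^{-q}$ near zero, it holds exactly when $q>1$.

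Finally, prevalence cannot be replaced by Baire genericity in part (i). On $[0,1]$ with its usual metric, $\mathcal F$ is covered by the closed sets $F_n$ defined by (7). None of them contains a continuously differentiable function whose maximizers are all interior. So $\mathcal F$ is meager in the open set of functions that do not attain their maximum at an endpoint. This agrees with the smoothness of generic concave envelopes proved by Buczolich [3].

## References

[1] Abramson, Joshua, and Evans, Steven N. Lipschitz minorants of Brownian motion and Lévy processes. *Probability Theory and Related Fields* 158, 2014. arXiv:1110.1105.

[2] Bernard, Patrick, and Contreras, Gonzalo. A generic property of families of Lagrangian systems. *Annals of Mathematics* 167, 2008.

[3] Buczolich, Zoltán. Multifractal properties of convex hulls of typical continuous functions. arXiv:1603.09162.

[4] Ekeland, Ivar. On the variational principle. *Journal of Mathematical Analysis and Applications* 47, 1974.

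[5] Groeneboom, Piet. The concave majorant of Brownian motion. *Annals of Probability* 11, 1983.

[6] Guo, Shengwen, and McGoff, Kevin. Ergodic optimization with linear constraints. arXiv:2608.02435.

[7] Hunt, Brian R., Sauer, Tim, and Yorke, James A. Prevalence: a translation-invariant "almost every" on infinite-dimensional spaces. *Bulletin of the American Mathematical Society* 27, 1992.

[8] Jenkinson, Oliver, Li, Xiaoran, Liao, Yuexin, and Zhang, Yiwei. Typical uniqueness in ergodic optimization. arXiv:2506.01518.

[9] Luenberger, David G. *Optimization by Vector Space Methods.* Wiley, New York, 1969.

[10] Miller, Gary L., Peng, Richard, and Xu, Shen Chen. Parallel graph decompositions using random shifts. *Proceedings of SPAA*, 2013.

[11] Morris, Ian D. Prevalent uniqueness in ergodic optimisation. *Proceedings of the American Mathematical Society* 149, 2021.

[12] Motonaga, Shoya, and Shinoda, Mao. Constrained ergodic optimization for generic continuous functions. arXiv:2211.11932.

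[13] Mulmuley, Ketan, Vazirani, Umesh V., and Vazirani, Vijay V. Matching is as easy as matrix inversion. *Combinatorica* 7, 1987.

[14] Persico, Nicola. Generic uniqueness of the solutions to a continuous linear programming problem. Working paper, University of Pennsylvania, 2005.

[15] Talagrand, Michel. Regularity of Gaussian processes. *Acta Mathematica* 159, 1987.

[16] Talagrand, Michel. Majorizing measures: the generic chaining. *Annals of Probability* 24, 1996.
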